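# LEARNING NASH EQUILIBRIA IN REWARD-POTENTIAL MARKOV GAMES: DECENTRALIZATION AND THE COST OF THE HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a reward-potential Markov game (RPMG), the rewards at each state admit a potential, while the value functions need not. With additive transitions, $S$ states and horizon $H$, a planner who knows the model can compute an $\epsilon$-Nash equilibrium (NE) in $O(S^2H^5/\epsilon^2)$ gradient steps. Whether the players can learn one by themselves was left open. We show that they can, seeing only the states and their own actions and rewards. They need no communication, shared randomness, simulator or reachability assumption. They find a deterministic Markov $\epsilon$-NE in polynomial time, and the leading term of the number of episodes is $\tilde O(SH^4/\epsilon^3)$. All bounds here omit polynomial factors in the numbers of players and actions. The leading term is optimal up to $\epsilon^{o(1)}$, even for a centralized learner, because the steps of an RPMG may have to be learned one after another. For a known model we lower the bound to $O(SH^2/\epsilon)$, which is optimal in the same sense.

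## 1 INTRODUCTION

This paper concerns *potential structure*, *decentralized learning* and *exploration* in Markov games. We first recall what is known about each.

*Potential games* (Monderer & Shapley, 1996) are solved approximately by letting one player improve at a time. The argument extends to Markov potential games (MPGs), where a single function tracks all changes in value (Leonardos et al., 2021; Ding et al., 2022). Song et al. (2022) use it to learn an $\epsilon$-NE of an MPG from $\tilde O(\epsilon^{-3})$ episodes. An RPMG generally has no such function. The paper *Nash Equilibria in Reward-Potential Markov Games: Algorithms, Complexity, and Applications*, cited below as [RPMG], proves that these games are PPAD-hard under general transitions. For additive transitions, its Theorem 3.3 gives a centralized, model-based algorithm with $O(nA^{5/2}S^2H^5/\epsilon^2)$ gradient steps, for $n$ players with $A$ actions each.

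*Decentralized learning* in general Markov games yields coarse correlated equilibria, and uses shared randomness (Jin et al., 2021; Song et al., 2022; Daskalakis et al., 2023). No efficient algorithm achieves sublinear regret in self-play, under standard assumptions on PPAD (Foster et al., 2023). For certain single-controller games, Sayin et al. (2022) prove asymptotic convergence of fictitious play.

*Exploration* is needed because a state may be reachable only through a long sequence of joint actions. Our players must find such sequences without seeing each other's actions.

**Outline of our contributions.** The first open problem of [RPMG] asks for a decentralized, rational and convergent learning rule. We study its quantitative form:

$$\text{How long must uncoupled players play an unknown RPMG to reach an equilibrium?}\tag{$\star$}$$

Theorem 3.3 obtains the conclusion of the algorithmic theorem of [RPMG] with neither the model nor the planner, and Corollary 4.1 turns it into a rational and convergent rule. Theorem 3.2 improves the original bound in its own setting. Theorem 3.1 shows that both rates are optimal.

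Three ideas are specific to this work. Additivity lets uncoupled players explore as well as a planner. A switching threshold that grows with waiting time lets them stop together without communicating. In the lower bound, continuation values carry secret keys from each step to the preceding one, so the steps cannot be learned in parallel.

We take backward induction and the potential of the stage games from [RPMG], and turn-taking with sampled payoffs from Song et al. (2022). Our exploration adapts known-state sets (Kearns & Singh, 2002), policy covers built by dynamic programming (Bagnell et al., 2003; Misra et al., 2020) and visitation levels (Zhang et al., 2021). The one-step gadget in the lower bound is a hidden chain, in the tradition of Aldous (1983) and Arjevani et al. (2023). It borrows averaged binary players and alternating groups of reporters from Babichenko & Rubinstein (2020).

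## 2 PRELIMINARIES

**Notation.** We take $\epsilon\in(0,1]$. The failure probability is $\eta$, and $\iota=\log(2nASH/(\epsilon\eta))$. The notation $\tilde O$ hides powers of $\iota$.

### 2.1 MARKOV GAMES, VALUE FUNCTIONS, AND EQUILIBRIA

There are $n$ players, a set $\mathcal S$ of $S$ states, and $H$ steps. By repeating actions, we assume that every player has exactly $A$ of them. The initial state has law $\rho$. At step $h$ and state $s$, a joint action $a$ gives player $i$ a random reward in $[0,1]$ with mean $r_{i,h}(s,a)$, and the next state has law $\mathbb P_h(\cdot|s,a)$. We write $\mathbb P_hv(s,a)$ for the expectation of $v$ at the next state.

Policies are nonstationary Markov product policies. The law of $s_h$ under $\mu$ is $d_h^\mu$. The value of player $i$ is $V^\pi_{i,h}(s)$, and its best-response value is $V^{\dagger,\pi_{-i}}_{i,h}(s)$. Their difference is $\mathrm{gap}^\pi_{i,h}(s)\ge0$. The *Nash gap* of $\pi$ is $\max_i\mathbb E_{s\sim\rho}\,\mathrm{gap}^\pi_{i,1}(s)$, and $\pi$ is an *$\epsilon$-NE* if this is at most $\epsilon$. It is *$\epsilon$-Markov-perfect* if $\mathrm{gap}^\pi_{i,h}(s)\le\epsilon$ for all $i,h,s$.

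### 2.2 MARKOV GAMES WITH STRUCTURE

**Definition 2.1** (RPMG). There are functions $\phi_h(s,\cdot)$ such that every unilateral deviation changes the deviator's mean reward and $\phi_h(s,\cdot)$ by the same amount. We let $\Phi\in(0,n]$ bound $\max_a\phi_h(s,a)-\min_a\phi_h(s,a)$. The choice $\Phi=n$ is always valid.

**Definition 2.2** (Additive transitions). $\mathbb P_h(\cdot|s,a)=\sum_i\omega_{i,s,h}\mathbb P_{i,h}(\cdot|s,a_i)$, with nonnegative weights summing to one.

We use additivity only through the following consequence:

$$\text{for all }h,s,v,\quad a\mapsto\mathbb P_hv(s,a)\text{ is a sum of functions of one action each.}\tag{1}$$

### 2.3 ACCESS TO THE GAME

With a *known model*, the transitions are given. A *best-response evaluation* returns the mean rewards at one pair $(h,s)$, for one pure profile and all its unilateral deviations. It amounts to a gradient evaluation at a pure profile.

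In *decentralized learning*, the game is played in episodes that start from $\rho$. A player knows $n,A,\mathcal S,H,\Phi$, its own index and the episode number. It observes the states, its own actions and its own realized rewards, and nothing else.

## 3 MAIN RESULTS

We state the lower bounds first and then the algorithms that meet them.

### 3.1 HARDNESS RESULTS

**Theorem 3.1.** *There are constants $C,\epsilon_0>0$ with the following property. Let $S\ge2$, $H\ge4$, $\epsilon\le\min\{\epsilon_0,1/(SH)\}$ and $\Lambda=2^{C\sqrt{\log(1/\epsilon)}}$. There is a distribution over RPMGs with additive transitions, $\Phi\le1$ and at most $\Lambda$ two-action players, on which each of the following outputs an $\epsilon$-NE, pure or mixed, with probability below $1/10$:*

*(a) any learner that uses at most $SH^4/(\Lambda\epsilon^3)$ episodes, even if it controls all players and knows the transitions;*

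*(b) any known-model algorithm that makes at most $SH^2/(\Lambda\epsilon)$ best-response evaluations.*

An episode supplies one sample at every step. If the steps could be learned simultaneously, each to accuracy $\epsilon/H$, the rate in (a) would be $SH^3/\epsilon^3$. In our games, the problem to be solved at step $h$ stays hidden until the later steps are settled. The proof is in Appendix A.1.

### 3.2 REWARD-POTENTIAL MARKOV GAMES WITH ADDITIVE TRANSITIONS

**Theorem 3.2** (Known model). *A deterministic $\epsilon$-Markov-perfect NE can be computed with at most $SH(1+\Phi H/\epsilon)$ best-response evaluations. The other work is $O(nA)$ arithmetic operations per evaluation and $O(nAS^2H)$ for the transitions.*

**Proof.** Go backwards in $h$. At $(h,s)$, let $f_i(a_i)$ be player $i$'s own summand of $\mathbb P_hV^\pi_{i,h+1}(s,a)$ in (1). Start with each $a_i$ maximizing $f_i$. While some player can raise $r_{i,h}+f_i$ by more than $\epsilon/H$, let one such player do so.

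Each move raises $\phi_h+\sum_if_i$ by more than $\epsilon/H$. Since $\sum_if_i$ starts at its maximum, the total rise is at most $\Phi$. This bounds the number of evaluations. At the end every one-step gain is at most $\epsilon/H$, so backward induction bounds every gap by $\epsilon$. □

Our main theorem removes the model and the planner.

**Theorem 3.3** (Decentralized learning). *Let every player of an RPMG with additive transitions run Algorithm 1. With probability at least $1-\eta$, they stop together, in polynomial time, after*

$$\tilde O\left(\frac{n^3A\,\Phi\,SH^4}{\epsilon^3}+\frac{n^5AS^6H^{12}}{\epsilon^2}\right)$$

*episodes, holding a deterministic $\epsilon$-NE $\pi$. Moreover, $\mathbb E_{s\sim d_h^\mu}\,\mathrm{gap}^\pi_{i,h}(s)\le\epsilon$ for every joint policy $\mu$, player $i$ and step $h$.*

The algorithm uses two routines, given in Appendix A.2.

- $\mathsf{Stage}(h,s,\delta)$ consumes a fixed number $\theta(\delta)$ of visits to $(h,s)$. It gives each player an action and a value, both of accuracy $\delta$.
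- $\mathsf{Reach}(h,\mathcal U)$ gives each player its part of a joint policy that nearly maximizes the probability of $s_h\in\mathcal U$.

Put $\delta_k=2^{-k}H$. Let $k^*$ be the least $k$ with $\delta_k\le\epsilon/(12H)$, and let $N_k=\lceil4k^*S\,\theta(\delta_k)\,\delta_{k-1}/\delta_{k^*}\rceil$.

---

**Algorithm 1** Decentralized Backward Learning (player $i$)

1. Build the policy cover of Lemma A.5.
2. Set all $\hat V_{i,h}(s)=0$, and let $\pi_i$ play the first action everywhere.
3. **for** $h=H$ to $1$, and within it **for** $k=1$ to $k^*$:
   - Set $\mathcal U=\mathcal S$. At every $s$, start a new $\mathsf{Stage}(h,s,\delta_k)$ with the vector $\hat V_{i,h+1}$.
   - For $N_k$ episodes, follow the policy $\mathsf{Reach}(h,\mathcal U)$ up to step $h$. If $s_h\in\mathcal U$, give this visit to the routine at $s_h$. Elsewhere play the first action.
   - When the routine at $s$ ends, overwrite $\pi_{i,h}(s)$ and $\hat V_{i,h}(s)$ with its output. Remove $s$ from $\mathcal U$ and recompute $\mathsf{Reach}$. Calls to $\mathsf{Reach}$ use separate episodes.
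4. **return** $\pi_i$.

---

**Properties.** For $\epsilon\le S^{-5}H^{-8}$, Theorem 3.3 matches Theorem 3.1(a) on the latter's games up to a factor $2^{O(\sqrt{\log(1/\epsilon)})}$.

With a simulator, one can instead run $\mathsf{Stage}(h,s,\epsilon/(3H))$ once at each $(h,s)$, going backwards. The leading term is then $\tilde O(n^3A\Phi SH^4/\epsilon^3)$ *transitions*, rather than episodes. In the same regime, online learning is therefore costlier by a factor $H$, up to $\epsilon^{o(1)}$. This holds although the hard games have known transitions and pose no exploration problem.

## 4 APPLICATIONS

### 4.1 RATIONAL AND CONVERGENT LEARNING

A rule is *rational* if it converges to a best response against fixed opponents (Bowling & Veloso, 2001).

Call episode $t$ a *learning episode* if $\lfloor t^{3/4}\rfloor>\lfloor(t-1)^{3/4}\rfloor$. In these episodes, run Algorithm 1 with $\epsilon=\eta=2^{-e}$ for $e=1,2,\dots$, abandoning any run that exceeds the bound of Theorem 3.3. In every other episode, play the latest output $\pi^{(t)}$.

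**Corollary 4.1.** *Almost surely, the Nash gap of $\pi^{(t)}$ is $\tilde O(t^{-1/4})$, and the Nash gaps of the policies played in the first $t$ episodes sum to $\tilde O(t^{3/4})$. If some players use fixed Markov policies instead, the same bounds hold for the gaps of the remaining players. In particular, the rule is rational.*

**Proof.** By the Borel–Cantelli lemma, only finitely many runs fail. For a fixed game, the first $e$ runs take $\tilde O(8^e)$ learning episodes. So the last run finished by time $t$ has accuracy $\tilde O(t^{-1/4})$. The learning episodes add at most $Ht^{3/4}$ to the sum.

Averaging over fixed Markov policies of some players preserves Definition 2.1, the bound $\Phi$ and property (1). The proof of Theorem 3.3 therefore applies to the other players, who wait during the unused turns. □

## 5 CONCLUSIONS

Uncoupled players can learn an equilibrium of an RPMG with additive transitions. At high accuracy, a central planner cannot improve on their dependence on $S$, $H$ and $\epsilon$ by more than a subpolynomial factor.

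**Open problems.**

- What is the optimal dependence on $n$, and how small can the $\epsilon^{-2}$ term be made?
- Actual play in Corollary 4.1 converges outside a set of episodes of density zero. Can it converge at a polynomial rate along all episodes?
- Can the same rates be reached without player indices and a common clock?

## A MISSING PROOFS

### A.1 PROOF OF THEOREM 3.1: HARDNESS

**Parameters.** Let $\ell=\log_2(1/\epsilon)$, and set

$$B=2^{\lceil\sqrt\ell\rceil},\quad X=7B,\quad m=X\lceil\ell\rceil^2,\quad\kappa=\frac1{100X},\quad\gamma=\frac1{1000Xm^2},\quad R_j=10(200B)^j.$$

For a depth $d$, there will be $n=3m+d(X+2)m$ players. Take the largest $d$ with

$$2^{13}mnR_d\,\epsilon/H\le\gamma,\tag{2}$$

and write $L=B^d$ and $R=R_d$. Since $H/\epsilon\le\epsilon^{-2}$, we have $d\le2\sqrt\ell$. Hence $n$, $1/\gamma$ and $200^d$ are $2^{O(\sqrt\ell)}$, and maximality gives $R\ge L\ge(H/\epsilon)2^{-O(\sqrt\ell)}$.

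Both $2^{-m}$ and $\zeta=2e^{-m/(8X)}$ are $\epsilon^{\omega(1)}$. For small $\epsilon$ we therefore have $d\ge1$, $\zeta\le\kappa$ and $2\zeta R\le\gamma/d$.

**A one-step gadget.** A *register* is a group of $m$ players with actions in $\{0,1\}$, and a *password* is a string in $\{0,1\}^m$. A register player *corrects* by switching to its bit of the relevant password.

For a list of passwords $p=(p_0,\dots,p_{B^j})$, we define a function $G_j(u,v,w)$ of two registers $u,v$ and inner players $w$. Put $U=\mathbf 1[u=p_0]$ and $V=\mathbf 1[v=p_{B^j}]$, and let $\mathrm{agr}$ denote the fraction of agreeing bits. Set

$$G_0=U+V+U\,\mathrm{agr}(v,p_1)+V\,\mathrm{agr}(u,p_0).$$

For $j\ge1$, the inner players are a *counter* of $Xm$ players, two new registers, and the inner players $w'$ of depth $j-1$. We use the following notation.

- $x\in[0,X]$ is the number of ones in the counter, divided by $m$.
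- $z_0=u$ and $z_B=v$. For $0<t<B$, $z_t$ is the new register with the parity of $t$.
- $I_t=\mathbf 1[z_t=p_{tB^{j-1}}]$.
- $\nu(y)$ is $0$ for $y\le3$ and $1$ for $y\ge4$. The function $\lambda(y)$ is $0$ outside $(1,6)$ and $1$ on $[2,5]$. Both interpolate linearly.

For $x=7t+y$ with $0\le t<B$ and $y\in[0,7]$, put $I=(1-\nu(y))I_t+\nu(y)I_{t+1}$ and

$$G_j=3R_{j-1}\big[x(U-V)(2I-1)+3X(U+V+I)\big]+\lambda(y)\,G_{j-1}(z_t,z_{t+1},w').\tag{3}$$

Here $G_{j-1}$ uses the sublist from $p_{tB^{j-1}}$ to $p_{(t+1)B^{j-1}}$. Adjacent formulas agree near their common endpoint, so (3) remains valid for $y\in[-1,8]$.

The bracket lies in $[0,9X]$, so $0\le G_j\le R_j$. Its partial derivatives in $U$, $V$ and $I$ are at least $X$. Induction gives:

**(M)** A correction in $u$ or $v$ never lowers $G_j$. If it turns $U$ or $V$ from $0$ to $1$, it raises $G_j$ by at least $R_j/10\ge1$.

We also use a fact about product distributions. Let $P$ be the probability that a register holds its password.

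**(P)** If no single correction raises $P$ by more than $g$, then $\min\{P,1-P\}\le2mg$.

Indeed, correcting a player who errs with probability $e_i$ raises $P$ by at least $e_iP$, and $\sum_ie_i\ge1-P$.

Call a product distribution *$g$-stable* if neither a deviation of an inner player nor a correction in $u$ or $v$ raises $\mathbb EG_j$ by more than $g$. An indicator has *typical value* $c$ if it equals $c$ with probability at least $1-\kappa$.

**Lemma A.1.** *Let $j\le d$ and $\gamma_j=(2-j/d)\gamma$. Under a $\gamma_j$-stable distribution for $G_j$, the indicators $U$ and $V$ have a common typical value.*

**Proof.** By (M), (P) and $4m\gamma\le\kappa$, they have typical values $U^*$ and $V^*$. Suppose that these differ.

Let $j=0$, and by symmetry let $U^*=1$. Some player of $v$ errs with probability at least $(1-\kappa)/m$. Its correction gains at least $(1-\kappa)^2/m^2>2\gamma$, a contradiction.

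Let $j\ge1$. Write $\bar x=\mathbb Ex=7t+\bar y$ and $J=[\bar x-\frac12,\bar x+\frac12]\cap[0,X]$. Hoeffding's inequality gives $\Pr[|x-\bar x|>\frac14]\le\zeta$. We claim that there is $c\in\{0,1\}$ such that, with probability at least $1-2\kappa$ over the registers, $I=c$ for all $x\in J$.

- If $\bar y\in[\frac52,\frac92]$, then $\lambda=1$ on $J$. On $J$, a deviation in $w'$ or a correction in $z_t$ or $z_{t+1}$ raises $G_j$ at least as much as $G_{j-1}$. The counter is independent of these players. So the distribution is $(\gamma_j+2\zeta R)$-stable, and hence $\gamma_{j-1}$-stable, for $G_{j-1}$. By induction, $I_t$ and $I_{t+1}$ have a common typical value.
- If $\bar y<\frac52$, then $I=I_t$ on $J$. On $J$, a correction in $z_t$ raises $G_j$ at least as much as $I_t$. So it raises $\mathbb EI_t$ by at most $\gamma_j+2\zeta R\le2\gamma$, and (P) applies.
- If $\bar y>\frac92$, the same argument applies to $I_{t+1}$.

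Let $\chi=(U^*-V^*)(2c-1)\in\{\pm1\}$. Let $D$ be the change in $G_j$ when a given counter player moves from $0$ to $1$. With probability at least $1-5\kappa$, we have $U=U^*$, $V=V^*$, $I=c$ on $J$, and both counter positions in $J$. In that event, (3) gives $\chi D\ge2R_{j-1}/m$. In all cases, $|D|\le(3(1+5X)+1)R_{j-1}/m\le16XR_{j-1}/m$. Thus

$$\chi\,\mathbb ED\ge(2-10\kappa-80\kappa X)R_{j-1}/m\ge1/m.$$

By stability, each counter player takes its worse action with probability at most $2\gamma m\le1/X$.

If $\chi=1$, then $\bar x\ge X-1$. Hence $I=V$ on $J$, so $c=V^*$, which gives $\chi=-1$. If $\chi=-1$, then $\bar x\le1$, so $c=U^*$, which gives $\chi=1$. Both cases are contradictory. □

**The Markov game.** There are $\lfloor S/2\rfloor$ *copies*, each with a *work* state and an *idle* state. Any leftover state is unreachable. Play starts at the work state of a uniformly random copy and stays in that copy.

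The players are a register $v$, the inner players $w$ of $G_d$, and two *key registers*. At step $h$, the key register with the parity of $h$ is *active* and is called $u$. The other one is *listening*.

For each copy, each $h\in\{0,\dots,H-1\}$ and each *level* $j\in\{0,\dots,H\}$, draw an independent uniform list $p^{h,j}$ of $L+1$ passwords. Its first password is its *key*. We define a potential $\phi$ and a *signal* $\sigma\in\{0,\pm1\}^m$. The signal *emits* a string $p$ if $\sigma=2p-\mathbf 1$.

- At the work state of step $h<H$, suppose that $u=p_0^{h,j}$ for some $j<H$, and take the least such $j$. Then $\phi=G_d(u,v,w)/(128mR)$, computed with the list $p^{h,j}$, and the signal emits $p_0^{h-1,j+V}$.
- At the work state of step $H$, $\phi=0$ and the signal emits $p_0^{H-1,0}$.
- In all other cases, $\phi=0$ and $\sigma=0$.

Player $i$ receives $Z/2+(1+\sigma_i)/4$, where $Z$ is one common Bernoulli variable of mean $\frac12+2\phi$. Here $\sigma_i$ is the player's coordinate of the signal if it is listening, and $0$ otherwise. No player affects its own $\sigma_i$, so $\phi$ is a potential.

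From a work state, the next state is the work state with probability $\frac1m\sum_i(\frac12+\frac{u_i}8)$. From an idle state, this probability is $\frac12$. These transitions are additive.

**Lemma A.2.** *Suppose that all keys are distinct and $\pi$ is an $\epsilon$-NE. In at least half of the copies, the most likely content of the active register at step 1 is a key of that copy of level at least $H/4$.*

**Proof.** In a given copy, let $g_h$ be the sum over players of their best one-step gains at the work state of step $h$, with continuation values $V^\pi$. Under any policy, this state has probability at least $\frac12$ given the copy. A player who takes all its one-step improvements therefore gains at least half their sum, by telescoping $V^\pi$. Hence $\sum_hg_h$ is at most $2n\epsilon$ on average over copies, and at most $4n\epsilon$ in at least half of them. Fix such a copy.

Let $\Delta_{i,h}=V^\pi_{i,h}(\text{work})-V^\pi_{i,h}(\text{idle})$. Then

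$$\Delta_{i,h}=\mathbb E\phi+\tfrac14\mathbb E\sigma_i+c_h\Delta_{i,h+1}\quad\text{for some }c_h\in[0,\tfrac18],$$

so $|\Delta_{i,h}|\le\frac13$.

Suppose that the signal at step $h+1$ emits $p_0^{h,j}$ with probability at least $0.9$. This holds for $h=H-1$ with $j=0$. For a player $i$ who is active at step $h$, the quantity $\Delta_{i,h+1}$ then has the sign encoding its key bit, and

$$|\Delta_{i,h+1}|\ge\tfrac{0.8}4-\tfrac1{128}-\tfrac1{24}>\tfrac18.$$

So its key bit is better than the other bit by at least $\frac1{64m}-\frac1{128m}$. It follows that $\Pr[u\ne p_0^{h,j}]\le128mg_h=o(1)$.

Players in $v$ and $w$ do not affect the transitions. Conditionally on $u=p_0^{h,j}$, each of them can therefore raise $\mathbb E\phi$ by at most $2g_h/\Pr[u=p_0^{h,j}]\le4g_h$. With $u$ fixed at the key, the distribution is thus $512mRg_h$-stable for $G_d$.

By (M) and (P), $V$ equals some constant $c$ with probability $1-O(m^2g_h)=1-o(1)$. So the signal at step $h$ emits $p_0^{h-1,j+c}$ with probability at least $0.9$, and the induction continues.

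If $g_h\le16n\epsilon/H$, then (2) and Lemma A.1 give $c=1$. Fewer than $H/4$ steps violate this inequality. Over the steps $H-1,\dots,2$, the level thus rises at least $H-2-H/4\ge H/4$ times. □

It remains to show that keys of high level take long to find. We may assume that the algorithm plays or queries $\mathrm{poly}(1/\epsilon)$ profiles, and that it sees $\sigma$.

**An idealized experiment.** Every list starts *closed*. It *opens*, with *frontier* $0$, when its key is first emitted. When a profile is played at a work state, two things happen in order.

1. Each open list of that copy and step with frontier $t<L$ advances to $t+1$ if some register holds its password $p_{t+1}$.
2. The feedback is computed with all match indicators set to zero for closed lists and for passwords beyond a frontier.

Call $p_0,\dots,p_{t+1}$ *exposed* when their list is open with frontier $t$. Unfolding (3) shows that $G_d$ depends on its passwords only through match indicators and one copy of $G_0$, whose coefficient lies in $[0,1]$. So the feedback depends only on exposed passwords. Moreover, until the frontier advances, $p_{t+1}$ enters only through one $\mathrm{agr}$ term, which changes the mean of $Z$ by at most $1/R$.

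Unexposed passwords are uniform given the past. Except with probability $\mathrm{poly}(1/\epsilon)2^{-m}=o(1)$, the keys are distinct and no register ever holds a password that is unexposed at the time. We include here the most likely register contents under the output policy. Outside this exceptional event, the real and idealized experiments coincide, and the lists found in Lemma A.2 are open.

**Lemma A.3.** *Let $N=\lfloor R^2/2000\rfloor$. In the idealized learning experiment, with probability $1-o(1)$, no list reaches frontier $L$ within fewer than $LN/2$ visits to its state and step after it opens.*

**Proof.** Condition on the past at the moment when a frontier becomes $t<L$, before $p_{t+1}$ is drawn. Consider two continuations in which this frontier never advances. The first keeps the $\mathrm{agr}$ term of $p_{t+1}$, and the second deletes it.

The first agrees with the idealized experiment until a register holds $p_{t+1}$. In the second, play is independent of $p_{t+1}$, so this happens within $N$ visits with probability $o(1)$.

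Fix $p_{t+1}$. Before the profile of the $N$th visit is chosen, the continuations differ in at most $N$ Bernoulli draws. Their means lie in $[\frac12,\frac{33}{64}]$ and differ by at most $1/R$, so each draw contributes at most $5/R^2$ to the relative entropy. By Pinsker's inequality, the frontier advances within $N$ visits with conditional probability at most $\sqrt{5N/(2R^2)}+o(1)\le1/20$.

The probability that at least $L/2$ advances of a given list are this fast is at most $2^L20^{-L/2}=5^{-L/2}$. A union bound over the $\mathrm{poly}(1/\epsilon)$ lists finishes the proof. □

**Proof of Theorem 3.1.** The first list of level $j+1$ in a copy can open only after a list of level $j$ in that copy has reached frontier $L$. An episode visits each step once. By Lemma A.3, each level therefore costs at least $LN/2-1$ further episodes in that copy. By Lemma A.2, outside an event of probability $o(1)$, success requires

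$$\tfrac12\lfloor S/2\rfloor\cdot\tfrac H4\cdot(LN/2-1)=\Omega(SHL^3)\ge SH^4\epsilon^{-3}2^{-O(\sqrt\ell)}$$

episodes. This proves (a).

For (b), use the same experiment with exact feedback, treating the profiles of one evaluation as a batch. A batch advances each frontier by at most one, so each level costs at least $L$ evaluations in its copy. Success requires $\Omega(SHL)\ge SH^2\epsilon^{-1}2^{-O(\sqrt\ell)}$ evaluations. □

### A.2 PROOF OF THEOREM 3.3: DECENTRALIZED LEARNING

Every estimate below averages bounded samples, taken under a profile or policy that is fixed before the samples are drawn. There are polynomially many estimates and waiting times. By the Azuma–Hoeffding and Chernoff bounds, all the stated concentration events hold together with probability at least $1-\eta$, when the absolute constant $C_0$ is large. We argue on this event.

**The routine $\mathsf{Stage}(h,s,\delta)$.** Let $\delta\le H$. Player $i$ holds a vector $v_i\in[0,H-h]^{\mathcal S}$. Put $Q_i(a)=r_{i,h}(s,a)+\mathbb P_hv_i(s,a)$, and set

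$$K=\lceil8\Phi/\delta\rceil,\quad M=2K+1,\quad\beta=\frac{\delta}{32n\ln M},\quad m_1=\Big\lceil\frac{C_0\iota H^2}{\beta^2}\Big\rceil,\quad m_2=\Big\lceil\frac{C_0\iota}{\beta^2}\Big\rceil.$$

Successive visits to $(h,s)$ are used as follows.

1. In turn, each player $i$ plays each action $c$ for $m_1$ visits, while the others play their first action. It records the average $q_i(c)$ of $v_i$ at the next state. It then chooses a current action $a_i\in\arg\max q_i$.
2. There are $M$ *sweeps*. In a sweep, each player $i$ in turn plays each action $c$ for $m_2$ visits, while the others play their current actions. From its average rewards $\hat r(c)$ it computes
$$\hat g=\max_c\{\hat r(c)+q_i(c)\}-\hat r(a_i)-q_i(a_i).$$
It switches to a maximizer if $\hat g>\delta/4+8n\beta\ln y$. Its *age* $y\ge1$ is the current sweep number minus that of its last switch, taken as $0$ if there was none.
3. The final profile $a$ is played for $m_1$ visits. Player $i$ outputs $a_i$ and the average $z_i$ of its reward plus $v_i$ at the next state.

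The number of visits is known in advance:

$$\theta(\delta)=(nA+1)m_1+nAMm_2=\tilde O\big(n^3A(\Phi/\delta^3+H^2/\delta^2)\big).$$

The age term is there because no player can tell whether the others have stopped. With a constant threshold, noise could trigger a borderline switch in the last sweep and leave no time to respond.

**Lemma A.4.** *For every $i$, $\max_cQ_i(c,a_{-i})\le Q_i(a)+\delta$ and $|z_i-Q_i(a)|\le\delta$.*

**Proof.** Every average is within $\beta$ of its mean, which gives the second claim.

Each switch raises $\phi_h(s,a)+\sum_iq_i(a_i)$ by more than $\delta/4-2\beta\ge\delta/8$. The second summand starts at its maximum, so there are at most $K$ switches.

Call a sweep *quiet* if it has no switch. Let $t^*$ be the last sweep that is not quiet, or $0$ if all are quiet. Consider a maximal run $t,\dots,t'-1$ of quiet sweeps before $t^*$. Take the first player who switches in sweep $t'$, and let $y$ and $y'$ be its ages in sweeps $t$ and $t'$.

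This player faces the same profile in both sweeps, so its two values of $\hat g$ differ by at most $4\beta$. It switches only in the later one. Hence $8n\beta\ln(y'/y)<4\beta$, and

$$t'-t=y'-y\le y'\ln(y'/y)<\frac{y'}{2n}.$$

The ages of one player at its switches sum to at most $t^*$. So the quiet runs before $t^*$ have total length at most $t^*/2$. This gives $t^*\le K+t^*/2$, and therefore $t^*<M$.

The last sweep is thus quiet, and all its thresholds are at most $\delta/2$. By (1), the difference $q_i(c)-q_i(a_i)$ is within $2\beta$ of the true change in continuation value, whatever $a_{-i}$ is. Every true gain is therefore at most $\delta/2+4\beta\le\delta$. □

If the players replace their rewards by zero, they can omit step 2. The lemma still holds, and only $\tilde O(n^3AH^2/\delta^2)$ visits are needed. We call this the *reward-free* routine.

**The routine $\mathsf{Reach}(h,\mathcal U)$.** Let

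$$\alpha=\frac{\epsilon}{60SH^3},\qquad\xi=\frac{\alpha}{2(n+2)SH}.$$

The routine uses a *policy cover* of the steps $g<h$. This consists of sets $\mathcal K_g$ of *known* states, policies $\mu^{g,s}$ and numbers $\hat d_{g,s}$. Let $\bar d_g^\mu(s)$ be the probability under $\mu$ that $s_g=s$ and all earlier states are known.

Set $v_h=\mathbf 1_{\mathcal U}$. For $g=h-1,\dots,1$, treat each state $s$ as follows.

- If $s\notin\mathcal K_g$, choose the first actions and set $v_g(s)=0$.
- If $s\in\mathcal K_g$, repeatedly follow $\mu^{g,s}$ up to step $g$ until the reward-free $\mathsf{Stage}(g,s,\xi/\hat d_{g,s})$ ends. All players use the vector $v_{g+1}$. Choose the output actions, and let $v_g(s)$ be the output value.

The value $v_g(s)$ is the same for all players, because it depends only on observed states. The routine returns the policy formed by the chosen actions.

The cover is built for $h=1,\dots,H$ in this order. For each $s$, set $\mu^{h,s}=\mathsf{Reach}(h,\{s\})$. Play this policy for $\lceil C_0\iota/\alpha^2\rceil$ episodes, to obtain an estimate $\hat d_{h,s}$ of $\bar d_h^{\mu^{h,s}}(s)$ with error at most $\alpha$. Put $\mathcal K_h=\{s:\hat d_{h,s}\ge2\alpha\}$.

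**Lemma A.5** (Policy cover). *Each call $\mathsf{Reach}(h,\mathcal U)$ uses $\tilde O(n^3ASH^3/\xi^2)$ episodes. It returns a policy $\hat\mu$ with*

$$d_h^{\hat\mu}(\mathcal U)\ge\max_\mu d_h^\mu(\mathcal U)-\frac{\epsilon}{12H^2}.$$

**Proof.** We first show, by induction on $h$, that

$$\bar d_h^{\hat\mu}(\mathcal U)\ge\max_\mu\bar d_h^\mu(\mathcal U)-\alpha.\tag{4}$$

For $g<h$, the induction hypothesis gives $\max_\mu\bar d_g^\mu(s)\le\hat d_{g,s}+2\alpha$. This is at most $2\hat d_{g,s}$ for a known state, and less than $4\alpha$ for an unknown one. For any $\mu$, telescoping gives

$$\bar d_h^\mu(\mathcal U)-\mathbb E_\rho v_1=\sum_{g<h}\sum_{s\in\mathcal K_g}\bar d_g^\mu(s)\big[\mathbb P_gv_{g+1}(s,\mu)-v_g(s)\big].$$

Write $\delta=\xi/\hat d_{g,s}$. By (1), the gain in $\mathbb P_gv_{g+1}$ from a *joint* deviation is the sum of the gains from its unilateral parts. By Lemma A.4, the bracket is thus at most $(n+1)\delta$ for every $\mu$, and at least $-\delta$ for $\hat\mu$. Since $\bar d_g^\mu(s)\,\delta\le2\xi$, the loss is at most $2(n+2)SH\xi=\alpha$. This proves (4).

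Any policy meets an unknown state before step $h$ with probability at most $4\alpha SH$. The loss in $d_h(\mathcal U)$ is therefore at most $5\alpha SH=\epsilon/(12H^2)$.

Finally, $\mu^{g,s}$ visits a known pair $(g,s)$ with probability at least $\hat d_{g,s}/2$. The routine there needs $\tilde O(n^3AH^2\hat d_{g,s}^2/\xi^2)$ visits, and hence $\tilde O(n^3AH^2/\xi^2)$ episodes. There are at most $SH$ such pairs. □

**Bounding the error.** Let $e_h(s)$ be the smallest $\delta_k$ for which Algorithm 1 completed the routine at $(h,s)$, or $\delta_0=H$ if it completed none. In both cases, the conclusions of Lemma A.4 hold for $\pi_h(s)$ and $\hat V_{i,h}(s)$ with accuracy $e_h(s)$.

**Lemma A.6.** *For every policy $\mu$ and step $h$, $\mathbb E_\mu\,e_h(s_h)\le\epsilon/(3H)$.*

**Proof.** Let $\mathcal U_k$ be the set left after the $N_k$ episodes of loop $k$, and let $b_k=4S\theta(\delta_k)/N_k$. We claim that

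$$\max_\mu d_h^\mu(\mathcal U_k)\le b_k+\frac{\epsilon}{12H^2}.$$

Suppose not. The set $\mathcal U$ only shrinks, so by Lemma A.5 each of the $N_k$ episodes hit the current $\mathcal U$ with conditional probability above $b_k$. The probability that this happens with fewer than $N_kb_k/2=2S\theta(\delta_k)$ hits is at most $e^{-S\theta(\delta_k)/2}\le e^{-C_0\iota/2}$, and we exclude that event. But at most $S\theta(\delta_k)$ hits are possible. This proves the claim.

A state with $e_h(s)=\delta_{k-1}$ and $k\le k^*$ lies in $\mathcal U_k$. Also, $\delta_{k-1}b_k\le\delta_{k^*}/k^*$ and $\sum_k\delta_{k-1}\le2H$. Therefore

$$\mathbb E_\mu e_h(s_h)\le\delta_{k^*}+\sum_{k=1}^{k^*}\delta_{k-1}\Big(b_k+\frac{\epsilon}{12H^2}\Big)\le2\delta_{k^*}+\frac{\epsilon}{6H}\le\frac\epsilon{3H}.\qquad\square$$

**Proof of Theorem 3.3.** Fix $\mu$, $i$ and $h$. Let $\mu'$ and $\mu''$ follow $\mu$ before step $h$. From step $h$ on, let $\mu'$ play $\pi_{-i}$ together with a Markov best response of player $i$, and let $\mu''$ play $\pi$. Telescoping $\hat V_i$ and applying Lemmas A.4 and A.6 gives

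$$\mathbb E_{d_h^\mu}\big[V_{i,h}^{\dagger,\pi_{-i}}-\hat V_{i,h}\big]\le2\sum_{g\ge h}\mathbb E_{\mu'}e_g(s_g)\le\frac{2\epsilon}3,$$

$$\mathbb E_{d_h^\mu}\big[\hat V_{i,h}-V_{i,h}^\pi\big]\le\sum_{g\ge h}\mathbb E_{\mu''}e_g(s_g)\le\frac\epsilon3.$$

Their sum is the claimed bound on the gap, and $h=1$ shows that $\pi$ is an $\epsilon$-NE.

The main loops use $H\sum_kN_k=\tilde O\big(n^3AS(\Phi H^4/\epsilon^3+H^5/\epsilon^2)\big)$ episodes. There are $\tilde O(SH)$ calls to $\mathsf{Reach}$. Together with the estimates $\hat d_{h,s}$, they use $\tilde O(n^3AS^2H^4/\xi^2)=\tilde O(n^5AS^6H^{12}/\epsilon^2)$ episodes. The work per episode is polynomial.

The schedule depends only on the visit counts, the numbers $\hat d_{h,s}$ and the sets $\mathcal K_h$ and $\mathcal U$. All of these are functions of the observed states. So the players stay synchronized, and each needs only its own rewards and its own part of each policy. □
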